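# THE BEST $L_r$-RATE OF DATA-BASED HISTOGRAM DENSITY ESTIMATES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a sample of size $n$ from a continuous positive density $f$ on the unit cube of $R^d$. We show that, when $d$ exceeds an absolute constant, the cube can be cut into intervals of mean diameter $O(n^{-1/d})$ on all of which the empirical and true probabilities agree, with relative error $n^{-1/2+o(1)}$. For such $d$ and $1\le r<\infty$, we deduce that the minimax $L_r$-error of data-based histograms, over densities of Hölder smoothness $\beta\ge1$ bounded away from zero, has exact order $n^{-\min\{\beta/(2\beta+d),\,1/d\}}$. For $\beta>1$ this beats the classical histogram rate $n^{-1/(d+2)}$. For $d=1$ no choice of partition beats the classical rate.

*AMS subject classifications:* Primary 62G07; secondary 60D05, 60K35.

*Key words and phrases:* Data-based histogram, empirical process, minimax rate, multiscale analysis, saturation.

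## 1. INTRODUCTION AND SUMMARY

Let $X^n=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $F$ whose density $f$ vanishes outside $[0,1]^d$. Write $F_n$ for the empirical distribution, $\lambda$ for Lebesgue measure and $D(\cdot)$ for diameter. An *interval* is a set $\prod_{l=1}^d[a_l,b_l)$. Given a partition of $R^d$ into intervals, which may depend on $X^n$, let $I_n(x)$ be the cell containing $x$. The data-based histogram is

$$f_n(x)=F_n(I_n(x))/\lambda(I_n(x)).\tag{1}$$

Zhao, Krishnaiah and Chen [13] gave two sufficient conditions for the strong consistency of (1) with shrinking cells. For the $L_1$-norm, each bounded set should meet $o(n)$ cells. For the $L_r$-norm, with $f\in L_r$, all edges should be of larger order than $n^{-1/d}$. Lugosi and Nobel [10] treated cells of general shape. We ask how accurate (1) can be when all such conditions are dropped.

For smooth $f$, the ordinary histogram with $k$ cells has bias of order $k^{-1/d}$ and random error of order $\sqrt{k/n}$. This gives the rate $n^{-1/(d+2)}$, and further smoothness does not help; see Devroye and Györfi [4] and Scott [11]. Penalized choices of the partition, as in Klemelä [9], rest on the same balance. Chen, Davis and Rubin [3] showed that, for a uniform sample and cells of bounded aspect ratio, $\sqrt{k/n}$ is also the order of the random error of the *worst* partition.

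We study the *best* partition. With convex cells in the plane, ham-sandwich arguments can balance points against area exactly (Carlsson, Armbruster and Ye [2]). For intervals a balanced cut need not exist. We show nevertheless that in high dimension the random error can be almost removed, even with a number of cells of order $n$.

Call a partition *recursive* if it arises by successively cutting an interval into two intervals. Put $\Delta_n=\sup_R|F_n(R)-F(R)|$, the supremum being over intervals, and recall that $E\Delta_n\le C\sqrt{d/n}$ [5].

**THEOREM 1.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $f$ be continuous and positive on $[0,1]^d$. For $n\ge2$ there is a recursive partition $\Phi_n$ of $[0,1)^d$, depending on $X^n$ and $f$, such that*

$$\max_{I\in\Phi_n}\Big|\frac{F_n(I)}{F(I)}-1\Big|\le\Delta_n\exp\{C(\log n)^{7/8}\},\tag{2}$$

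$$E\,D(I_n(x))^r\le C_r\,n^{-r/d}\qquad\text{for all }x\in[0,1)^d,\ r\ge1.\tag{3}$$

*The constants depend only on $d$, $\min f$, the modulus of continuity of $f$ and, in (3), on $r$.*

The dependence on $f$ is removed by means of a pilot estimate. For fixed $b>0$, let $\mathcal H_\beta$ be the class of densities on $[0,1]^d$ with $f\ge1/2$ and Hölder norm $\|f-1\|_{C^\beta}\le b$.

**THEOREM 2.** *Let $d\ge d_0$ and $1\le r<\infty$.*

*(i) For every estimate $g_n\in L_r$ there is a histogram (1), computed from $X^n$ and $g_n$ alone, such that*

$$E\|f_n-f\|_r\le2E\|g_n-f\|_r+Cn^{-1/d}$$

*whenever $f$ is Lipschitz and positive on $[0,1]^d$. Here $C$ depends on $d$, $r$, $\min f$ and the Lipschitz constant.*

*(ii) Let $f$ be positive and continuously differentiable on $[0,1]^d$, with all $d$ partial derivatives nonzero at some point. Then every histogram with $k$ occupied cells satisfies $\|f_n-f\|_r\ge c(f)k^{-1/d}\ge c(f)n^{-1/d}$, where $c(f)>0$.*

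*(iii) For $\beta\ge1$, the infimum being over all data-based histograms,*

$$\inf_{f_n}\sup_{f\in\mathcal H_\beta}E\|f_n-f\|_r\asymp n^{-\min\{\beta/(2\beta+d),\,1/d\}}.\tag{4}$$

Thus, for $d\ge d_0$, data-based histograms attain the minimax rate of all estimates exactly up to smoothness $d/(d-2)$. For $f$ as in (ii), either condition of [13] forces $n^{1/d}\|f_n-f\|_r\to\infty$. The rate $n^{-1/d}$ can therefore be reached only by violating both.

Some restriction on the dimension is necessary.

**THEOREM 3.** *Let $d=1$, and let $f$ be positive, continuously differentiable and nonconstant on $[0,1]$. For large $n$, every histogram (1) satisfies $E\|f_n-f\|_1\ge c(f)n^{-1/3}$ with $c(f)>0$, even if its partition depends on $f$.*

Our $d_0$ is very large and is not computed. The dimensions $2\le d<d_0$ remain open, and we claim no efficient algorithm.

The partition in Theorem 1 is built from cuts that leave the ratio $F_n/F$ exactly unchanged. An interval admitting no suitable cut may occur at any scale, so the cuts must be planned ahead. Section 2 proves an inequality showing that the obstacles are sparse, and section 3 steers the shapes of the intervals around them. The closest earlier problem known to us is that of Angel, Holroyd, Kozma, Wästlund and Winkler [1], who tile a square with independently available dyadic rectangles. Here the cut positions are random and the obstacles are dependent. We borrow the idea of a hierarchy of sparse defects from Gács [6], and that of decoupling by a slight relaxation of events from percolation theory (see Sznitman [12]).

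## 2. AN INEQUALITY

In sections 2 and 3 all intervals lie in $[0,1)^d$. Let $\mu$ be a measure on this cube with density between $N$ and $(1+\omega)N$. Let $\Pi$ be a Poisson process with mean $\mu$, and put $W=\Pi-\mu$ and $\nu=N\lambda$. Probability spaces are taken complete, so that projections of Borel sets are events.

**Statistics of an interval.** Let $x^B\in[0,1)^d$ be the affinely rescaled coordinates of $x\in B$, and let $\varphi_s(y)=1\{y<s\}-s$. For a string $\alpha=i_1\dots i_q$ of distinct directions, $0\le q\le3$, define

$$S_\alpha(B;s_1,\dots,s_q)=\nu(B)^{-1/2}\int_B\prod_{a=1}^q\varphi_{s_a}(x^B_{i_a})\,dW,\qquad s_a\in[\tfrac14,\tfrac34].$$

Write $\|S_\alpha\|$ for the supremum norm in $s_1,\dots,s_q$. It does not depend on the order of the string. For $q\ge1$, measure the sign changes in the last argument by

$$z(S)=\max_{\epsilon=\pm1}\ \inf\ \min\{\epsilon S(\cdot,\tfrac14),\,-\epsilon S(\cdot,\tfrac12),\,\epsilon S(\cdot,\tfrac34)\},$$

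the infimum being over the other arguments.

Cut $B$ in direction $j$ at relative position $s\in[\frac14,\frac34]$. If $j\notin\alpha$, the statistic $S_\alpha$ of the lower and of the upper child is, respectively,

$$\sqrt s\,S_\alpha(B)+\frac{S_{j\alpha}(B;s,\cdot)}{\sqrt s},\qquad\sqrt{1-s}\,S_\alpha(B)-\frac{S_{j\alpha}(B;s,\cdot)}{\sqrt{1-s}}.$$

Hence either child $B'$ satisfies

$$\|S_\alpha(B')\|\le\tfrac78\|S_\alpha(B)\|+2\|S_{j\alpha}(B)\|,\tag{5}$$

$$z(S_\alpha(B'))\ge z(S_{j\alpha}(B))-\|S_\alpha(B)\|,\tag{6}$$

$$z(S_\alpha(B'))\ge\tfrac12z(S_\alpha(B))-2\|S_{j\alpha}(B)\|.\tag{7}$$

In (6) and (7) the value of $z$ on the right is assumed nonnegative.

Let $G_\alpha$ be the corresponding statistics of standard white noise on the unit cube. They are continuous Gaussian processes whose laws do not depend on $d$. Those with different index *sets* are independent, because $\int_0^1\varphi_s=0$. By Fernique's theorem, fix $A_0\ge1$ with

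$$E\exp\{\max(\|G_{12}\|,\|G_{123}\|)/A_0\}\le e.\tag{8}$$

Put $A=8A_0+2$, $K=1000A$ and $\Lambda=35K$. Given directions $i,j$ and a margin $\delta\in[0,2]$, call a third direction $l$

- *quiet* if $z(S_{jl})\ge\Lambda+\delta$ and $\|S_{jli}\|\le A-\delta$;
- *loud* if $z(S_{jl})\ge\Lambda+\delta$ and $z(S_{jli})\ge\Lambda+\delta$.

For white noise, each property holds with $\delta=2$ and strict inequalities with probability at least an absolute constant $\gamma>0$. Indeed, the Cameron–Martin spaces, and hence the supports, contain all products of piecewise linear functions vanishing at $0$ and $1$. Put

$$g=\lfloor d^{2/3}\rfloor,\qquad m=\lfloor\gamma g/8\rfloor.$$

Call $B$ **$\delta$-rich** if the following two conditions hold.

**(R1)** $\|S_\alpha(B)\|\le d-\delta$ for all strings of length at most 2.

**(R2)** Let $V$ be any set of at most $2g$ directions and let $i\notin V$. Let $V_0\subset V$ have $m$ members, and let $V_1,V_2\subset V\setminus V_0$ have at least $g/2$ members each. Then there is $j\in V_0$ such that

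$$\sum_{l\in V\setminus\{j\}}\max(\|S_{jl}\|,\|S_{jli}\|)\le2g(A-\delta)\tag{9}$$

and each of $V_1,V_2$ contains $m$ quiet and $m$ loud directions.

*Rich* means $0$-rich. Changing every statistic by at most $\eta$ costs at most $\eta$ in the margin. Each value of a statistic is a combination of at most eight numbers $W(R)/\sqrt{\nu(B)}$, with intervals $R\subset B$ and coefficients in $[-1,1]$.

**Frames and defects.** Write the edge lengths of $B$ as $2^{-\kappa_l(B)}$. Define the *depth* of an interval and the distance between two shapes by

$$t(B)=\frac1d\sum_l\kappa_l(B),\qquad\rho(B,B')=\frac1d\sum_l|\kappa_l(B)-\kappa_l(B')|.$$

For a constant $M\ge1$, define $t_*$ by $N2^{-dt_*}=M$. The *height* of $B$ is $h(B)=t_*-t(B)$, so that $\nu(B)=M2^{dh(B)}$.

Let $a_l=\lfloor\kappa_l(B)\rfloor$, and let $b_l2^{-a_l}$ be the $l$-th lower endpoint of $B$ rounded down to a multiple of $2^{-a_l}$. The *frame* of $B$ is

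$$Q=\prod_l[b_l2^{-a_l},(b_l+2)2^{-a_l}),$$

which may protrude from the cube. We have $B\subset Q$ and $\nu(Q)\le4^d\nu(B)$.

Fix $Q$, and consider all $B'\subset B$ such that $B$ has frame $Q$ and $t(B')\le t(B)+h$. The number of their frames is at most

$$4^{d(h+2)}.\tag{10}$$

Indeed, $a'_l\ge a_l$ and $\sum(a'_l-a_l)\le d(h+1)$. This leaves at most $2^{d(h+2)}$ choices of $(a'_l)$, and then at most as many of $(b'_l)$.

Let $L_{k+1}=L_k^{5/4}$ and $H_k=\lceil L_k^{1/2}\rceil$. Define defects inductively.

- $B$ is a *$(0,\delta)$-defect* if $h(B)\ge6L_0$ and $B$ is not $\delta$-rich.
- $B$ is a *$(k+1,\delta)$-defect* if $h(B)\ge6L_{k+1}$ and $B$ contains $H_k$ intervals that are $(k,\delta)$-defects, have depth at most $t(B)+3L_{k+1}$, and have mutual $\rho$-distances at least $20L_k$.

A *$k$-defect* is a $(k,0)$-defect. It is also a $(k,\delta)$-defect for every $\delta\ge0$.

**THEOREM A.** *For every sufficiently large constant $L_0$ there is $d_0$ with the following property. If $d\ge d_0$, one can choose $\omega=\omega(d)\in(0,1/(2d)]$ and $M=M(d)$ so that, for all $N$, all $k\ge0$ and all frames $Q$,*

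$$P\{\text{some }(k,2^{-k})\text{-defect has frame }Q\}\le\exp(-dL_k^{3/2}).\tag{11}$$

Two lemmas are needed. The first is standard.

**LEMMA 1.** *There is an absolute constant $C_0$ such that, for every Borel set $O$ and $u\ge d$,*

$$P\Big\{\sup_R|W(R\cap O)|>C_0\sqrt{u(\mu(O)+u)}\Big\}\le3e^{-u}.$$

*Proof.* By Bernstein's inequality, $|W(O)|\le\sqrt{2u\mu(O)}+u$ outside an event of probability $2e^{-u}$. Given $\Pi(O)=p$, the points in $O$ are i.i.d. Intervals have Vapnik–Chervonenkis dimension $2d$, so the largest deviation of a count from its conditional mean has expectation at most $C\sqrt{dp}$ [5, Chapters 3 and 4]. By the bounded difference inequality, it exceeds this by $\sqrt{pu}$ with probability at most $e^{-u}$. Adding the bounds proves the lemma. ∎

**LEMMA 2.** *For large $d$, white noise satisfies (R1) and (R2), with $\delta=2$ and strict inequalities for the statistics, with probability at least $1-\exp(-cd^{4/3})$. Here $c>0$ is absolute.*

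*Proof.* By Fernique's theorem, (R1) fails with probability at most $Cd^2e^{-cd^2}$. For (R2), fix $i,V,V_0,V_1,V_2$. There are at most $d\,16^d$ choices.

The variables $\max(\|G_{jl}\|,\|G_{jli}\|)$ are independent for distinct unordered pairs $\{j,l\}\subset V$. At most $2gm$ pairs meet $V_0$. By (8), their sum is below $4A_0gm$ except with probability $e^{-2gm}$. In that case the left sides of (9) add up, over $j\in V_0$, to less than $8A_0gm$. So fewer than $m/2$ of them reach $16A_0g=2g(A-2)$.

For fixed $j\in V_0$, Chernoff's bound shows that one of the four required counts is below $m$ with probability at most $4e^{-\gamma g/16}$. These events are independent in $j$, since $V_1\cup V_2$ is disjoint from $V_0$. At least $m/2$ of them occur with probability at most $2^m(4e^{-\gamma g/16})^{m/2}$.

Outside these events some $j$ meets both requirements. Since $gm\asymp d^{4/3}$, a union bound completes the proof. ∎

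**Proof of Theorem A.** First let $k=0$, and put $\varepsilon=1/(4d^8)$. For $B$ with frame $Q$, let $\bar B\supset B$ be the smallest interval whose $l$-th endpoints are multiples of $\varepsilon2^{-a_l}$. There are at most $(2/\varepsilon+1)^{2d}=e^{O(d\log d)}$ possible $\bar B$, and only those with $\nu(\bar B)\ge M$ matter.

Fix one, and restrict the arguments of its statistics to multiples of $\varepsilon$. As $M\to\infty$ and $\omega\to0$, this finite vector converges in law to its white noise counterpart. The conditions in Lemma 2 are open. Hence, for suitable $\omega(d)$ and $M(d)\ge d^2/\varepsilon$, the restricted statistics satisfy (R1) and (R2) with margin 2, except with probability $2\exp(-cd^{4/3})$.

Apply Lemma 1 with $u=d^2$ to $\bar B$, and to its at most $d/\varepsilon$ coordinate slabs of relative width $4\varepsilon$ that start at multiples of $\varepsilon$. Except with probability $3(d/\varepsilon+1)e^{-d^2}$, we get

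$$|W(R)|\le Cd\sqrt{\nu(\bar B)}\quad(R\subset\bar B),\qquad|W(R)|\le Cd\sqrt{\varepsilon\nu(\bar B)}\quad(R\text{ in a slab}).$$

Compare a statistic of $B$ with that of $\bar B$ at the nearest grid arguments. Corresponding intervals $R$ have endpoints within relative distance $3\varepsilon$, so their $W$-values differ by at most $2d$ slab terms. The coefficients differ by $O(\varepsilon)$, and $\nu(B)/\nu(\bar B)\ge1-4d\varepsilon$. The two statistics therefore differ by $O(d^{-2})\le1$, and $B$ is $1$-rich. Summing over $\bar B$ bounds the left side of (11) by $\exp(-c'd^{4/3})$. This suffices for $d\ge d_0$.

Now assume (11) for $k$, and write $L=L_k$, $H=H_k$. A $(k+1,2^{-k-1})$-defect with frame $Q$ yields frames $Q_1,\dots,Q_H$ of separated $(k,2^{-k-1})$-defects. By (10) there are at most $\exp(12dL^{7/4})$ such tuples. Fix one, ordered by decreasing volume.

The scale vectors $(a_l)$ of these frames have mutual $\ell_1$-distances at least $d(20L-1)$. For $p<p'$, at least half of this distance comes from directions in which $Q_{p'}$ is the shorter. Thus the set $O_p=Q_p\cap\bigcup_{p'>p}Q_{p'}$ satisfies

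$$\mu(O_p)\le2H2^{-9dL}\nu(Q_p).$$

Let $\Pi_p$ agree with $\Pi$ on $Q_p\setminus O_p$ and with a fresh independent copy of $\Pi$ on $O_p$. The sets $Q_p\setminus O_p$ are disjoint, so the $\Pi_p$ are independent Poisson processes.

Whether an interval $B$ with frame $Q_p$ is a defect of level $k$ depends only on the richness of intervals $B'\subset B$ with

$$t(B')\le t(B)+3(L_1+\dots+L_k)\le t(B)+4L.$$

Since $h(B)\ge6L$, these satisfy $\nu(B')\ge2^{dL}$ and $\nu(B')\ge2^{-6dL}\nu(Q_p)\ge2^{dL}\mu(O_p)$.

Apply Lemma 1 with $u=dL^2$ to both processes on each $O_p$. Except with probability $6He^{-dL^2}$, passing from $\Pi$ to $\Pi_p$ changes the statistics of all these $B'$ by at most

$$CdL^22^{-dL/2}\le2^{-k-1}.$$

Each $Q_p$ is then the frame of a $(k,2^{-k})$-defect for $\Pi_p$. By independence and the induction hypothesis, this has probability at most $e^{-dL^{3/2}H}\le e^{-dL^2}$. The probability to be estimated is therefore at most

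$$(1+6H)\exp(12dL^{7/4}-dL^2)\le\exp(-dL^{15/8})=\exp(-dL_{k+1}^{3/2}),$$

provided $L_0$ is large. ∎

## 3. PROOF OF THEOREM 1

Divide $[0,1)^d$ into a fixed number of equal cubes, on each of which $\max f\le(1+\omega)\min f$. We treat each cube separately and rescale it to $[0,1)^d$. Then $\mu=nF$ is as in section 2, with $N\asymp n$. We may assume that $n$ is large.

The construction is deterministic and applies to any finite configuration $\Pi$, in particular to $\Pi=nF_n$. Free choices are resolved in a fixed order. After each cut we continue separately in the two children, so it suffices to describe one branch.

### Exact cuts

Call a cut *exact* if both children have the same ratio $\Pi/\mu$ as their parent. Call direction $j$ *open* in $B$ if $z(S_j(B))\ge1$.

A rich interval has an exact cut, at a position in $[\frac14,\frac34]$, in every open direction $j$. To see this, put $B_s=\{x\in B:x_j^B<s\}$ and

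$$\psi(s)=\Pi(B_s)-\frac{\mu(B_s)}{\mu(B)}\Pi(B)=\sqrt{\nu(B)}\Big\{S_j(B;s)+\Big(s-\frac{\mu(B_s)}{\mu(B)}\Big)S_\emptyset(B)\Big\}.$$

The last term in braces is at most $\omega d\le1/2$ in absolute value. Hence $\psi(s)>0>\psi(s')$ for some $s<s'$ in $\{\frac14,\frac12,\frac34\}$. All jumps of $\psi$ are upward, so $\psi$ vanishes between $s$ and $s'$.

From now on, each cut is made at an exact position in $[\frac14,\frac34]$ if there is one, and at $\frac12$ otherwise.

### Cutting in a prescribed direction

Let $\tau_0$ be the least integer with $(7/8)^{\tau_0}d\le1$, and put $\tau=2\tau_0+3=O(\log d)$. A *cycle* is specified by disjoint sets $U,U'$ of $g$ directions each and a *target* $i\notin U\cup U'$. It consists of $\tau-1$ cuts in distinct directions of $U$, followed by one cut in direction $i$.

Let $V$ denote the members of $U\cup U'$ not yet cut in the cycle. Start with a set $V_0$ of $m$ members of $U$, all open if possible. Step $p$, for $p=1,\dots,2\tau_0+2$, is as follows.

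1. Give $l\in V$ the weight $\|S_l\|$ if $p\le\tau_0$, and $\max(\|S_l\|,\|S_{li}\|)$ otherwise. Let $V_1$ and $V_2$ consist of the $\lceil g/2\rceil$ lightest members of $(U\cap V)\setminus V_0$ and of $U'$, respectively.
2. Cut in the direction $j\in V_0$ supplied by (R2).
3. Replace $V_0$ by $m$ quiet members of $V_1$. At step $2\tau_0+1$, use loud members instead.

If the interval is not rich, take any $j\in V_0$ and any $m$ members of $V_1$.

Say that $B$ is *ready for $U$* if $\sum_{l\in U}\|S_l(B)\|\le102Ag$ and $U$ contains $m$ open directions.

**LEMMA 3.** *Suppose that every interval cut along a branch of a cycle is rich. Then the last interval is ready for $U'$. If, in addition, the first interval is ready for $U$, then all these cuts are exact.*

*Proof.* Let $\Sigma$ be the sum of $\|S_l\|$, or of $\|S_{li}\|$, over the uncut members of a fixed subset of $U\cup U'$. By (5) and (9), a step replaces $\Sigma$ by at most $\frac78\Sigma+4Ag$. By (R1), both sums over $V$ are therefore at most $34Ag$ from the end of step $\tau_0$ until the target is cut.

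At steps $p>\tau_0$, at most $68Ag/K<g/8$ directions thus have weight above $K$. Since $m\le g/8$ and $\tau=o(g)$, all members of $V_1\cup V_2$ have weight at most $K$. By (5) and (6), after such a step

$$z(S_l)\ge34K,\quad\|S_{li}\|\le2K\qquad\text{for quiet }l\in V_1\cup V_2,\tag{12}$$

$$z(S_l)\ge34K,\quad z(S_{li})\ge34K\qquad\text{for loud }l\in V_1\cup V_2.\tag{13}$$

At the $\tau_0$ steps $p=\tau_0+2,\dots,2\tau_0+1$, the cut direction satisfies $\|S_{ji}\|\le2K$ by (12). By (5) and (R1), $\|S_i\|\le33K$ after these steps.

The next cut is in a direction satisfying (13). After it, (6) gives $z(S_i)\ge K$, so the target is open. Moreover, $m$ members of $U'$ satisfy (12). After the target is cut, these members have $z(S_l)\ge17K-4K\ge1$ by (7), and (5) gives $\sum_{l\in U'}\|S_l\|\le34Ag+68Ag$. This proves the first assertion.

If the first interval is ready for $U$, the sum of $\|S_l\|$ over $U\cap V$ stays at most $102Ag$. The members of $V_1$ then have weight at most $K$ also at the steps $p\le\tau_0$. By (6), every set $V_0$ consists of open directions. We have seen that the target is open when it is cut. ∎

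### Following a plan

Let $\sigma_l(\theta)$ be functions with $\sigma_l(0)=0$ and slopes in $[0.9,1.1]$. We group the cycles into *rounds*, labelled by the *times* $\theta=0,10,20,\dots$, and maintain at the start of each round

$$0\le\kappa_l-\sigma_l(\theta)\le5\qquad\text{for all }l.\tag{14}$$

During the round put $x_l=\kappa_l-\sigma_l(\theta+10)$. Initially $x_l\in[-11,-4]$. Each cycle takes as $U$ the set $U'$ of the preceding cycle, the very first $U$ being arbitrary. Its target is the direction outside $U$ with the smallest $x_l$, and its $U'$ consists of the next $g$ smallest outside $U$. The round ends after the first cycle that leaves all $x_l\ge0$.

We check that (14) is preserved. Let $\xi$ be the $(2g+1)$-th smallest of the $x_l$. It is nondecreasing, and a direction satisfies $x_l\le\xi$ when it is selected as target or for $U'$. Each selection leads to at most one cut, which raises $x_l$ by an amount in $[0.41,2]$. So all $x_l<2$ until a cycle starts with $\xi\ge0$.

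At that moment at most $2g$ of the $x_l$ are negative, and each needs at most 27 cuts. Of two consecutive cycles in the round, at least one has a negative target, because consecutive sets $U$ are disjoint. The round thus ends within $110g$ further cycles. These add at most $220g\tau\le d/2$ to $\sum x_l$. Hence $\xi\le3$ and all $x_l\le5$ throughout, as required.

In particular, every interval of the round satisfies

$$0\le\kappa_l-\sigma_l(\theta)\le16.\tag{15}$$

### Choosing the plan

Let $k_*$ be the least $k$ with $L_k\ge(\log N)^{0.7}$, so that $L_{k_*}\le(\log N)^{7/8}$. Fix twelve disjoint sets $\Gamma_a^\pm$, $a=1,\dots,6$, of $\lfloor d/12\rfloor$ directions each. Put

$$\sigma_l(\theta)=\theta\pm u^{(a)}(\theta)\quad(l\in\Gamma_a^\pm),\qquad u=(u^{(1)},\dots,u^{(6)})=\sum_{k<k_*}u_k,$$

and $\sigma_l(\theta)=\theta$ for the remaining directions.

The function $u_k$ will take values in $[0,2^{-k}L_{k+1}/20]^6$, vanish on $[0,L_{k+1}]$, and be linear between consecutive multiples of $L_{k+1}$. The slopes of $u$ are then at most $1/10$ in absolute value.

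Let $y(B)\in R^6$ have as its $a$-th coordinate the mean of $\kappa_l(B)$ over $\Gamma_a^+$, minus $t(B)$. By (15), an interval of the round $\theta$ satisfies

$$\theta\le t(B)\le\theta+16,\qquad|y(B)-u(t(B))|_\infty\le18.\tag{16}$$

For $q=0,1,\dots$, *decision $(k,q)$* is taken at the start of the first round with $\theta\ge qL_{k+1}$, higher levels first. It fixes $u_k((q+2)L_{k+1})$. Its *active* coordinates are the first three if $q$ is even and the last three if $q$ is odd. They receive a value $v\in R^3$, and the other three keep their values from $(q+1)L_{k+1}$. Thus the active coordinates of $u_k$ equal $v$ throughout

$$J_{kq}=[(q+2)L_{k+1},(q+3)L_{k+1}].$$

During the round $\theta$, each $u_k$ is known up to $\theta+L_{k+1}$. In particular, when decision $(k,q)$ is taken, the higher levels are already known on $J_{kq}$.

To choose $v$, let $B_0$ be the current interval. For each $k$-defect $B\subset B_0$ with $t(B)\in J_{kq}$, let $w(B)$ consist of the active coordinates of

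$$y(B)-\sum_{k'>k}u_{k'}(t(B)).$$

Consider the grid of mesh $700L_k$ in $[0,2^{-k}L_{k+1}/20]^3$. Call a grid point *safe* if its sup-distance from every such $w(B)$ exceeds $L_k$. Take $v=0$ if $0$ is safe or if no point is safe. Otherwise take a safe point.

A safe point exists whenever $h(B_0)\ge6L_{k+1}$ and $B_0$ is not a $(k+1)$-defect. Indeed, a maximal $20L_k$-separated family of the defects considered then has fewer than $H_k$ members. The map $w$ is 15-Lipschitz with respect to $\rho$. So every unsafe point lies within $301L_k$ of the image of a member, and each member accounts for at most one grid point. But for large $L_0$ the number of grid points is at least

$$\big(2^{-k}L_k^{1/4}/14000\big)^3\ge H_k.$$

Finally, let $k(B)$ be the largest $k\le k_*$ with $h(B)\ge6L_k$. We **stop** at $B$, and make it a cell, if $h(B)<6L_0$ or if $B$ is a $k(B)$-defect. This defines a finite recursive partition.

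**LEMMA 4.** *Put $T_k=3\sum_{k<k'\le k_*}L_{k'}$. If $B$ is cut, $k\le k(B)$ and $t(B)\ge T_k$, then $B$ is not a $k$-defect.*

*Proof.* Use induction along the branch. For $k=k(B)$ this is the stopping rule. For $k<k(B)$, choose $q\ge0$ with $t(B)\in J_{kq}$. Decision $(k,q)$ was taken at a proper ancestor $B_0$ with

$$t(B_0)\ge qL_{k+1}\ge T_{k+1},\qquad k(B_0)\ge k+1.$$

By induction $B_0$ is not a $(k+1)$-defect, so the chosen $v$ was safe. If $B$ were a $k$-defect, (16) would give

$$|w(B)-v|_\infty\le18+\sum_{k'<k}2^{-k'}L_{k'+1}/20\le L_k,$$

a contradiction. ∎

### Proof of (2)

By Lemma 4, every interval of depth at least $T_0$ that is cut is rich. A cycle increases the depth by at most $2\tau/d\le1$. Apply Lemma 3 to two consecutive cycles; its proof of exactness also covers a cycle interrupted by stopping. It follows that all cuts of intervals of depth at least $T_0+2$ are exact.

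Each cell therefore has the same ratio $\Pi/\mu$ as some interval $B$ of depth at most $T_0+3\le4L_{k_*}+3$. For $\Pi=nF_n$,

$$\Big|\frac{\Pi(B)}{\mu(B)}-1\Big|\le\frac{n\Delta_n}{N}\,2^{d(4L_{k_*}+3)},$$

which gives (2).

### Proof of (3)

Fix $x$. Let $E_{k_*}$ be the event that a $k_*$-defect exists. For $k<k_*$, let $E_k$ be the event that some $k$-defect is contained in the cube with center $x$ and half-edge $2^{-t_*+21L_{k+1}}$.

Suppose that none of $E_k,\dots,E_{k_*}$ occurs. We claim that, on the branch containing $x$,

(a) there is no stop at a height of $6L_k$ or more;

(b) $u_{k'}(\theta)=0$ for all $k'\ge k$ and all times $\theta\ge t_*-20L_k$.

By (15), statement (b) implies that the intervals of these rounds have all edges at most

$$2^{-t_*+21L_k}.\tag{17}$$

The claim is clear for $k=k_*$. Assume it for $k+1$, and suppose that $E_k$ fails. By (17) for $k+1$, the intervals of the branch at times $\theta\ge t_*-20L_{k+1}$ contain no $k$-defect. By (16) they include all those with height in $[6L_k,6L_{k+1})$, which proves (a). Also, all decisions of level $k$ at these times choose $v=0$. Hence $u_k$ vanishes from $t_*-16L_{k+1}$ onward, which proves (b).

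By (a) and (16), the bound (17) applies to the cell containing $x$. Considering the largest $k$ for which $E_k$ occurs, we obtain

$$E\,D(I_n(x))^r\le d^{r/2}\Big\{2^{-rt_*}\Big(2^{21rL_0}+\sum_{k<k_*}2^{21rL_{k+1}}P(E_k)\Big)+P(E_{k_*})\Big\}.\tag{18}$$

For the Poisson process, (10) and Theorem A give

$$P(E_k)\le4^{d(21L_{k+1}+3)}e^{-dL_k^{3/2}}\quad(k<k_*),\qquad P(E_{k_*})\le16^dN^2e^{-(\log N)^{1.05}}.$$

The sample is a Poisson process with mean $nF$, conditioned to have $n$ points. This conditioning multiplies any probability by at most $e\sqrt n$. For $k<k_*$, the event $E_k$ depends on a set of $F$-measure at most $1/2$, so the factor is at most

$$\sup_{n'\ge n/2}\ \max_p\ \frac{P\{\mathrm{Poisson}(n')=p\}}{P\{\mathrm{Poisson}(n)=n\}}\le C.$$

Since $L_{k+1}=L_k^{5/4}$, the sum in (18) is bounded uniformly in $n$. The last term decreases faster than every power of $n$, and $2^{-t_*}=(M/N)^{1/d}$. This proves (3) and Theorem 1. ∎

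## 4. PROOF OF THEOREM 2

(i) Complete each recursive partition $\Phi$ of the cube by a fixed partition of its complement, and write $f_{n,\Phi}$ for the histogram. For the partition of Theorem 1 and $x$ in the cube,

$$|f_{n,\Phi_n}(x)-f(x)|\le(\max f)\,\Delta_n\exp\{C(\log n)^{7/8}\}+CD(I_n(x)).$$

We may assume $d_0\ge3$. Then (3) gives $E\|f_{n,\Phi_n}-f\|_r\le Cn^{-1/d}$.

We now use the usual minimum distance device (see [5]). Enumerate the recursive partitions with rational cuts. Let $f_n$ be the histogram of the first one that minimizes $\|f_{n,\Phi}-g_n\|_r$ to within $1/n$. Moving the cuts of any recursive partition slightly downward preserves all counts, so the restriction to rational cuts does not change the infimum. Hence

$$\|f_n-f\|_r\le2\|g_n-f\|_r+\|f_{n,\Phi_n}-f\|_r+1/n,$$

and (i) follows.

(ii) Choose a cube $Q\subset[0,1]^d$ and $a>0$ such that $f\ge a$ and all $|\partial_lf|\ge a$ on $Q$. If the empty cells cover half of $Q$, the $L_1$-error on $Q$ is at least $a\lambda(Q)/2$.

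Otherwise, let $v_1,\dots,v_k$ be the volumes of the intersections of $Q$ with the occupied cells. The histogram is constant on each intersection. Integrating first along its longest edge, and then using convexity, we get

$$\int_Q|f_n-f|\ge\frac a4\sum_{p=1}^kv_p^{1+1/d}\ge\frac a4\Big(\frac{\lambda(Q)}2\Big)^{1+1/d}k^{-1/d}.$$

Hölder's inequality and $k\le n$ give (ii).

(iii) We use the classical result that, for $1\le r<\infty$ and with the infimum over all estimates,

$$\inf_{g_n}\sup_{f\in\mathcal H_\beta}E\|g_n-f\|_r\asymp n^{-\beta/(2\beta+d)}.\tag{19}$$

See [7], [8]; on the cube the rate is attained by projection onto piecewise polynomials. For $\beta\ge1$ the class $\mathcal H_\beta$ is uniformly Lipschitz, so (i) and (19) give the upper bound in (4). The lower bound follows from (19) and from (ii) applied to $f(x)=1+a\sum_l(x_l-\frac12)$, which belongs to $\mathcal H_\beta$ for small $a>0$. ∎

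## 5. PROOF OF THEOREM 3

Take a segment on which $|f'|\ge a>0$. Put $\ell=n^{-1/3}$, and place in this segment at least $cn^{1/3}$ disjoint blocks, each made of three consecutive intervals $J_1,J_2,J_3$ of $F$-measure $\ell$. Call a block *heavy* if

$$(F_n-F)([s,t))\ge\sqrt{\ell/n}=n^{-2/3}\qquad\text{for all }s\in J_1,\ t\in J_3.$$

After the probability integral transform, the empirical process on a block, divided by $\sqrt{\ell/n}$, has the same law for every block. It converges weakly to Brownian motion on $[0,3]$. So for large $n$ each block is heavy with probability at least a positive constant.

Consider any partition and a heavy block. If $J_1$ or $J_3$ lies in a single cell, then $f_n$ is constant on an interval of length at least $\ell/\max f$. The $L_1$-error there is at least $a\ell^2/(4\max f^2)$.

Otherwise there are cell endpoints $s\in J_1$ and $t\in J_3$. Then $[s,t)$ is a union of cells, and

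$$\int_s^t|f_n-f|\ge(F_n-F)([s,t))\ge n^{-2/3}.$$

In both cases the block contributes at least $c(f)n^{-2/3}$, whatever the partition. Summing over the heavy blocks and taking expectations proves the theorem. ∎
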